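\documentclass[preprint, authoryear, 11pt]{elsarticle}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Individual Rationality for Copositive Pricing of Electric Vehicle Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A public charging station must decide which electric vehicle (EV) uses which charger, and it needs prices that lead drivers to accept this decision. Jiang, Zhou, Taylor and Alizadeh derived such prices from the copositive dual of the scheduling problem. Their main theorem states that, under strong duality, every user obtains nonnegative welfare and no user gains by choosing another option. In this paper, we give a short, self-contained proof. The dual constraint says that an explicit quadratic polynomial is nonnegative on the nonnegative orthant. For each deviation, we evaluate this polynomial at one point, and both claims follow. The proof needs no Lagrangian relaxation, auxiliary optimization problem or matrix decomposition. It allows grid prices of either sign, and without strong duality it bounds the gain from deviating by the duality gap. We also reprove revenue adequacy.
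\end{abstract}

\begin{keyword}
electric vehicle charging \sep copositive programming \sep individual rationality
\end{keyword}
\end{frontmatter}

\section{Introduction}

An EV charging station sells energy, which is divisible, and access to EV supply equipment (EVSE), which is not. Its scheduling problem is therefore a mixed-integer linear program (MILP), for which linear programming duality need not give supporting prices. \citet{jiang} write this MILP as a completely positive program (CPP) and build payments from the dual copositive program (COP). They call the mechanism copositive marginal pricing (CMP). Their Theorem~1 states that CMP covers the operator's costs. Their Theorem~2, the main result, states that under strong duality the assigned option is the best one for each user.

In this paper, we prove the main result directly from the definition of copositivity. The original proof forms a Lagrangian relaxation of the CPP, converts it to a mixed-binary quadratic program, fixes the operator's variables, rewrites the objective in terms of payments, and restricts the resulting problem to one user. It then treats nonnegative welfare by a separate argument. The signs of the prices come from a decomposition theorem for small copositive matrices.

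Our argument uses a single test point in place of this chain of problems. We move a user to the option she is considering and erase the energy and the unused capacity in the slots she leaves. The resulting point need not be feasible for the MILP, but it is nonnegative, and copositivity asks for nothing more. The value of the dual quadratic form at this point is a lower bound on her loss from moving. Leaving the station is one possible move, so nonnegative welfare is a special case.

\medskip
\noindent\textbf{Related Work:} Two lines of research bear on our proof.

\textbf{Pricing mechanisms:} The model, the mechanism and the statements of Theorems~\ref{thm:ra} and~\ref{thm:ir} are due to \citet{jiang}, whose proofs are the only earlier ones we know. To show nonnegative welfare, they remove a user together with her energy in the relaxed problem. Our test point extends that perturbation to all deviations and applies it to the dual constraint itself. The principle that a duality gap limits the gain from deviating, which appears in Corollary~\ref{cor:gap}, is familiar from convex hull pricing \citep{gribik}.

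\textbf{Copositive programming and pricing:} The CPP reformulation is due to \citet{burer}. We need only the equality of the CPP and MILP values, and we include his argument for it. \citet{guo} introduced copositive pricing in the setting of unit commitment. They use complementary slackness at the lifted MILP optimum, as we do, and their preprint obtains individual rationality when the conic constraint decomposes across generators. \citet{ghosh} relate copositive prices to convex hull prices, and \citet{cifuentes} study strong duality for Burer's reformulation.

Sections~\ref{sec:form} and~\ref{sec:mech} recall the model and the mechanism. Section~\ref{sec:main} proves the two theorems, and Section~\ref{sec:approx} discusses approximate dual solutions. The appendices prove two short lemmas and give the dual in matrix form.

\section*{Notation}
\begin{align*}
&\I,\ \J,\ \T && \text{Finite sets of users $i$, EVSEs $j$ and periods $t$}\\
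&v_i,\ e_i && \text{Valuation and energy request of user $i$}\\
&s_i(t)\in\{0,1\} && \text{Indicator that user $i$ is present in period $t$}\\
&\pi(t)\in\R && \text{Grid price in period $t$}\\
&G_j(t)\ge 0 && \text{Capacity of EVSE $j$ in period $t$}\\
&x_{ij},\ p_j(t) && \text{Assignment and energy variables}\\
&\phi_{ij},\ \psi_{jt},\ \zeta_{jt},\ \xi_i && \text{Slack variables}
\end{align*}
Bold symbols are stacked vectors. We write $\bm x_i=(x_{ij})_{j\in\J}$, and $\bm x_{-i}$ for the rest of $\bm x$. A \emph{slot} is a pair $(j,t)$, and user $i$ \emph{occupies} it if $s_i(t)x_{ij}=1$. Superscripts on $\lambda$ and $\Lambda$ are labels, not powers.

\section{Problem Formulation}\label{sec:form}

The operator knows all requests in advance. A user who is served stays at one EVSE, receives at least $e_i$ units of energy and obtains value $v_i$. Each slot holds at most one user.

\subsection{Standard MILP Formulation}

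With $\bm z=(\bm x,\bm p,\bm\phi,\bm\psi,\bm\zeta,\bm\xi)\in\R^N$, the operator solves
\begin{subequations}\label{eq:milp}
\begin{align}
\text{(MILP)}\quad \max_{\bm z}\quad
& W(\bm z):=\sum_{i,j}v_ix_{ij}-\sum_{j,t}\pi(t)p_j(t)\\
\text{s.t.}\quad
& \textstyle\sum_t s_i(t)p_j(t)-e_ix_{ij}-\phi_{ij}=0, \quad\forall i,j \label{eq:energy}\\
& \textstyle\sum_i s_i(t)x_{ij}+\psi_{jt}=1, \quad\forall j,t \label{eq:occ}\\
& p_j(t)+\zeta_{jt}=G_j(t), \quad\forall j,t \label{eq:cap}\\
& \textstyle\sum_j x_{ij}+\xi_i=1, \quad\forall i \label{eq:unique}\\
& \bm z\ge\bm 0,\qquad x_{ij}\in\{0,1\},\quad\forall i,j.
\end{align}
\end{subequations}
We abbreviate \eqref{eq:energy}--\eqref{eq:unique} as $h_r^\top\bm z=b_r$, where $r$ ranges over all rows. Throughout, $\bm z^*$ is an arbitrary fixed optimal solution.

\subsection{CPP Representation}\label{sec:cpp}

A matrix is \emph{completely positive} if it is a finite sum of matrices $\bm y\bm y^\top$ with $\bm y\ge\bm 0$. A symmetric matrix $\Omega$ is \emph{copositive} if $\bm y^\top\Omega\bm y\ge0$ for all $\bm y\ge\bm 0$. The lifted form of \eqref{eq:milp} is
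\begin{equation}\label{eq:cpp}
\begin{aligned}
\text{(CPP)}\quad\max_{\bm z,Z}\quad & W(\bm z)\\
\text{s.t.}\quad & h_r^\top\bm z=b_r,\quad h_r^\top Zh_r=b_r^2,\quad\forall r\\
& x_{ij}=Z_{x_{ij},x_{ij}},\quad\forall i,j\\
& \begin{bmatrix}1&\bm z^\top\\ \bm z&Z\end{bmatrix}\ \text{is completely positive.}
\end{aligned}
\end{equation}
Let $\lambda_r$, $\Lambda_r$ and $\delta_{ij}$ be the multipliers of the three kinds of equality. For the rows \eqref{eq:occ} we write $(\lambda_r,\Lambda_r)$ as $(\lambda^2_{jt},\Lambda^2_{jt})$, and for the rows \eqref{eq:cap} as $(\lambda^3_{jt},\Lambda^3_{jt})$. Define
\begin{equation}\label{eq:F}
F(\bm z):=\sum_r\Big(\lambda_r\,h_r^\top\bm z+\Lambda_r\,(h_r^\top\bm z)^2\Big)
+\sum_{i,j}\delta_{ij}\,x_{ij}(1-x_{ij})-W(\bm z),
\end{equation}
and let $\Omega$ be the symmetric matrix with $(1,\bm z)^\top\Omega\,(1,\bm z)=F(\bm z)$ for all $\bm z$. The dual problem of \citet{jiang} is then (see \ref{app:dual})
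\begin{equation}\label{eq:cop}
\text{(COP)}\quad\min_{\bm\lambda,\bm\Lambda,\bm\delta}\quad
D:=\sum_r\big(\lambda_rb_r+\Lambda_rb_r^2\big)
\qquad\text{s.t.}\quad\Omega\ \text{is copositive.}
\end{equation}
We use only two properties of a feasible dual solution, both immediate from these definitions:
\begin{equation}\label{eq:key}
F(\bm z)\ge0\quad\text{for all }\bm z\ge\bm 0,
\qquad\text{and}\qquad
F(\bm z^*)=D-W(\bm z^*).
\end{equation}

\section{The Pricing Mechanism}\label{sec:mech}

\begin{definition}[CMP; \citealp{jiang}]\label{def:cmp}
Take an optimal solution of \eqref{eq:cop} and set $\mu_{jt}:=\lambda^3_{jt}+G_j(t)\Lambda^3_{jt}$. User $i$ pays
\begin{equation}\label{eq:rho}
\rho_i(\bm x_i,\bm x_{-i}):=\sum_{j,t}s_i(t)x_{ij}
\bigg[\big(\pi(t)+\mu_{jt}\big)p_j^*(t)+\lambda^2_{jt}
+\Lambda^2_{jt}\Big(1+2\sum_{l\ne i}s_l(t)x_{lj}+2\psi^*_{jt}\Big)\bigg].
\end{equation}
\end{definition}

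The terms in $\pi$ and $\mu$ are the energy and capacity payments, and the rest is the congestion charge. By \eqref{eq:occ}, we have $\sum_{l\ne i}s_l(t)x^*_{lj}+\psi^*_{jt}=1-s_i(t)x^*_{ij}$. Hence, when $\bm x_{-i}=\bm x_{-i}^*$, the congestion charge to user $i$ for slot $(j,t)$ is
\begin{equation}\label{eq:cong}
\lambda^2_{jt}+\Lambda^2_{jt}\quad\text{if she occupies it in $\bm z^*$},
\qquad
\lambda^2_{jt}+3\Lambda^2_{jt}\quad\text{otherwise}.
\end{equation}
These are the increments of $u\mapsto\lambda^2_{jt}u+\Lambda^2_{jt}u^2$ from $0$ to $1$ and from $1$ to $2$. This observation suggests the test point used below.

\section{Main Results}\label{sec:main}

\subsection{Revenue Adequacy}

\begin{lemma}\label{lem:sign}
For every feasible solution of \eqref{eq:cop} and every slot $(j,t)$, the numbers
\[
\lambda^2_{jt}+\Lambda^2_{jt},\qquad \mu_{jt}\,p^*_j(t),\qquad \mu_{jt}\,\zeta^*_{jt},\qquad
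\big(\pi(t)+\mu_{jt}\big)p^*_j(t)
\]
are nonnegative.
\end{lemma}

Each number is a nonnegative multiple of a value of $F$, as shown in \ref{app:lemmas}.

\begin{theorem}[Revenue Adequacy]\label{thm:ra}
For every feasible solution of \eqref{eq:cop}, the payments \eqref{eq:rho} satisfy
\[
\sum_i\rho_i(\bm x_i^*,\bm x_{-i}^*)-\sum_{j,t}\pi(t)p_j^*(t)\ \ge\ 0.
\]
\end{theorem}

\begin{proof}
In $\bm z^*$, each slot is either occupied by one user or idle. By \eqref{eq:cong}, the left side equals
\[
\sum_{(j,t)\text{ occupied}}\big(\mu_{jt}p_j^*(t)+\lambda^2_{jt}+\Lambda^2_{jt}\big)
-\sum_{(j,t)\text{ idle}}\pi(t)p_j^*(t).
\]
The first sum is nonnegative by Lemma~\ref{lem:sign}. In an idle slot, setting $p_j(t)=0$ and updating the slacks preserves feasibility and adds $\pi(t)p_j^*(t)$ to $W$. Since $\bm z^*$ is optimal, $\pi(t)p_j^*(t)\le0$ there.
\end{proof}

\subsection{Individual Rationality}

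User $i$ may decline service, or choose any one EVSE whose schedule $\bm p^*$ meets her request, even if it is assigned to someone else. Her set of options and her welfare are
\begin{align*}
X_i&:=\Big\{\bm x_i\in\{0,1\}^{\J}:\ \textstyle\sum_jx_{ij}\le1,\quad
\sum_ts_i(t)p_j^*(t)\ge e_ix_{ij}\ \ \forall j\Big\},\\
U_i(\bm x_i)&:=v_i\textstyle\sum_jx_{ij}-\rho_i(\bm x_i,\bm x_{-i}^*).
\end{align*}
Maximizing $U_i$ over $X_i$ is the user subproblem of \citet{jiang} with its slack variables eliminated. The following lemma, also proved in \ref{app:lemmas}, serves only to turn strong duality into the equation $F(\bm z^*)=0$.

\begin{lemma}[\citealp{burer}]\label{lem:value}
The optimal value of \eqref{eq:cpp} is $W(\bm z^*)$.
\end{lemma}

\begin{theorem}[Individual Rationality]\label{thm:ir}
Suppose that strong duality holds, so that the dual solution defining CMP has $D$ equal to the optimal value of \eqref{eq:cpp}. Then, for every user $i$,
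\begin{enumerate}
\item $U_i(\bm x_i^*)\ge0$;
\item $U_i(\bm x_i^*)\ge U_i(\bm x_i)$ for all $\bm x_i\in X_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Claim~1 is the case $\bm x_i=\bm 0$ of claim~2. For claim~2, fix $\bm x_i\in X_i$ with $\bm x_i\ne\bm x_i^*$. Let $A$ and $B$ be the sets of slots that user $i$ occupies under $\bm x_i^*$ and $\bm x_i$, respectively. Either may be empty. They are disjoint, because distinct options share no EVSE. With $\Delta:=v_i\sum_j(x^*_{ij}-x_{ij})$, and suppressing slot indices, \eqref{eq:rho} and \eqref{eq:cong} give
\begin{equation}\label{eq:dU}
U_i(\bm x_i^*)-U_i(\bm x_i)=\Delta
-\sum_A\big[(\pi+\mu)p^*+\lambda^2+\Lambda^2\big]
+\sum_B\big[(\pi+\mu)p^*+\lambda^2+3\Lambda^2\big].
\end{equation}

Form $\bm z'$ from $\bm z^*$ as follows: replace $\bm x_i^*$ by $\bm x_i$, set $p=\zeta=0$ on $A$, and recompute $\bm\phi$ and $\bm\xi$ from \eqref{eq:energy} and \eqref{eq:unique}. All other entries, including $\bm\psi^*$, are kept. No user occupies a slot of $A$ in $\bm z'$, so every served user receives what $\bm p^*$ provides at her EVSE. This meets her request, because $\bm z^*$ is feasible and $\bm x_i\in X_i$. Thus $\bm\phi'\ge\bm 0$. The other entries are plainly nonnegative, so $\bm z'\ge\bm 0$.

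In passing from $\bm z^*$ to $\bm z'$, the left sides $h_r^\top\bm z$ change only as follows:
\[
\text{\eqref{eq:occ} on $A$: }\ 1\to0,\qquad
\text{\eqref{eq:occ} on $B$: }\ 1\to2,\qquad
\text{\eqref{eq:cap} on $A$: }\ G\to0.
\]
The $\delta$ terms of \eqref{eq:F} vanish at both points, and $W(\bm z^*)-W(\bm z')=\Delta-\sum_A\pi p^*$. Therefore
\begin{equation}\label{eq:dF}
F(\bm z')-F(\bm z^*)=\Delta
-\sum_A\big[\pi p^*+\mu G+\lambda^2+\Lambda^2\big]
+\sum_B\big[\lambda^2+3\Lambda^2\big].
\end{equation}
Subtracting \eqref{eq:dF} from \eqref{eq:dU} and using $G-p^*=\zeta^*$, we obtain
\begin{equation}\label{eq:main}
U_i(\bm x_i^*)-U_i(\bm x_i)+F(\bm z^*)
=F(\bm z')+\sum_A\mu\,\zeta^*+\sum_B(\pi+\mu)p^*\ \ge\ 0,
\end{equation}
where the inequality follows from \eqref{eq:key} and Lemma~\ref{lem:sign}. Finally, $F(\bm z^*)=D-W(\bm z^*)=0$ by strong duality and Lemma~\ref{lem:value}.
\end{proof}

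\section{Approximation Techniques}\label{sec:approx}

\citet{jiang} propose two ways to make the dual easier to solve. One restricts $\Omega$ to sums of a positive semidefinite and a nonnegative matrix, which yields feasible but possibly suboptimal dual solutions. Since \eqref{eq:main} used only feasibility, it covers this case.

\begin{corollary}\label{cor:gap}
Let the payments \eqref{eq:rho} come from any feasible solution of \eqref{eq:cop}, and let $\varepsilon:=D-W(\bm z^*)$. Then $U_i(\bm x_i^*)\ge U_i(\bm x_i)-\varepsilon$ for all $i$ and all $\bm x_i\in X_i$. In particular, $U_i(\bm x_i^*)\ge-\varepsilon$.
\end{corollary}

\begin{proof}
By \eqref{eq:key}, $F(\bm z^*)=\varepsilon\ge0$. Substitute this in \eqref{eq:main}.
\end{proof}

The other way, called CMP-R, fixes $(\bm p,\bm\zeta)$ before dualizing and drops the capacity payment. Our test point changes $\bm p$, so the proof does not extend to that variant. In fact, the individual rationality asserted for CMP-R in Theorem~3 of \citet{jiang} can fail if the reduced dual is formed as in Section~\ref{sec:cpp}, with the fixed energy cost kept as a constant in the objective. Take one user and one slot, with $v=2$ and $s=e=\pi=G=1$. Set $\lambda^2=2$ and all other multipliers to zero. The reduced polynomial is $2(x+\psi)-2x=2\psi$, whose matrix is copositive, and the dual value $2-1$ equals the optimal welfare. Yet the user pays $1+2>v$. This example does not affect Theorem~\ref{thm:ir}.

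\section{Conclusion}

Under strong duality, a user's loss from deviating under CMP equals one value of the dual quadratic form plus two nonnegative sums. This identity proves both parts of individual rationality at once, and it persists for suboptimal dual solutions up to the duality gap. It would be useful to bound that gap in terms of the station's data.

\appendix

\section{Helping Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Write $G=G_j(t)$. We evaluate $F$ at three nonnegative points, whose unlisted entries are zero:
\begin{align*}
&\psi_{jt}=1: && F=\lambda^2_{jt}+\Lambda^2_{jt};\\
&\zeta_{jt}=G: && F=\mu_{jt}G;\\
&p_j(t)=G,\ \ \phi_{ij}=s_i(t)G\ \ \forall i: && F=\big(\pi(t)+\mu_{jt}\big)G.
\end{align*}
These values are nonnegative by \eqref{eq:key}. Both $p_j^*(t)$ and $\zeta^*_{jt}$ lie in $[0,G]$, so they are nonnegative multiples of $G$, and the lemma follows.
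\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
This is the argument of \citet{burer}. The pair $(\bm z^*,\bm z^*\bm z^{*\top})$ is feasible for \eqref{eq:cpp} and has value $W(\bm z^*)$. Conversely, any feasible $(\bm z,Z)$ admits $\alpha_m\ge0$ and $\bm w_m\ge\bm 0$ with
\[
\sum_m\alpha_m^2=1,\qquad \bm z=\sum_m\alpha_m\bm w_m,\qquad Z=\sum_m\bm w_m\bm w_m^\top .
\]
For each row, $\sum_m(h_r^\top\bm w_m-b_r\alpha_m)^2=b_r^2-2b_r^2+b_r^2=0$, so $h_r^\top\bm w_m=b_r\alpha_m$ for all $m$. By the rows \eqref{eq:unique}, the $x_{ij}$-entry $w_{m,ij}$ of $\bm w_m$ is at most $\alpha_m$. Hence every term of
\[
\sum_mw_{m,ij}(\alpha_m-w_{m,ij})=x_{ij}-Z_{x_{ij},x_{ij}}=0
\]
is nonnegative, and so is zero. Thus $\bm w_m/\alpha_m$ is feasible for \eqref{eq:milp} whenever $\alpha_m>0$, and $W(\bm z)=\sum_{m:\,\alpha_m>0}\alpha_m^2\,W(\bm w_m/\alpha_m)\le W(\bm z^*)$.
\end{proof}

\section{Formulation of the Dual Feasible Set}\label{app:dual}

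This appendix only matches \eqref{eq:cop} with the notation of \citet[Appendix~B]{jiang}. They require copositivity of
\[
\Omega=\sum_r\big(\lambda_rH_r+\Lambda_r\tilde H_r\big)+\sum_{i,j}\delta_{ij}B_{ij}-\tilde Q,
\]
where the quadratic forms of $H_r$, $\tilde H_r$, $B_{ij}$ and $\tilde Q$ at $(1,\bm z)$ are $h_r^\top\bm z$, $(h_r^\top\bm z)^2$, $x_{ij}(1-x_{ij})$ and $W(\bm z)$. This is the matrix of \eqref{eq:F}. Three conventions deserve comment.

First, they define $\tilde Q$ from the CPP objective, but also list its entries with the opposite sign, as for minimizing $-W$. We use the sign of $W$, for which their constraint and their objective $D$ form a dual of \eqref{eq:cpp}.

Second, they add a complementary slackness constraint at $\bm z^*$. Theorem~\ref{thm:ra} holds for every feasible solution of \eqref{eq:cop}, and Theorem~\ref{thm:ir} for every feasible solution with zero gap. Both therefore apply with or without this constraint.

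Third, their dual has no multiplier for the corner entry $1$ of the lifted matrix, and we follow them. This matters for Lemma~\ref{lem:sign}: with such a multiplier, one could add $M(p_j(t)+\zeta_{jt}-G_j(t))^2$ to $F$ at no cost for any $M>0$ \citep[Proposition~5]{cifuentes}, lowering $\mu_{jt}$ by $MG_j(t)$. The strong duality theorem of \citet{cifuentes} concerns the dual with that multiplier, so strong duality remains a hypothesis here, as it is in \citet{jiang}.

\end{document}
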